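# Diagnostic reasoning with bounded revision of history

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diagnostic agent that stores one explanation of its observations in its history may have to rewrite that explanation later. We determine when a bounded number of rewritings per step is enough in the worst case. For every finite domain and every regular restriction on explanations, this happens exactly when some finite-state agent never rewrites anything and instead leaves boundedly many past moments undecided. The condition is decidable, although it is undecidable whether one rewriting per step is enough. When the condition fails, the number of undecided moments grows at least polynomially, and the number of rewritings grows at least as the inverse of a primitive recursive function. The latter bound is best possible: every level of the inverse Ackermann hierarchy, from $\log^* n$ on, is the exact growth rate for some deterministic domain of the action language $\mathcal{AL}$.

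## 1 Introduction

Balduccini and Gelfond [1] describe an agent that operates a device, explains unexpected observations by unobserved exogenous actions, and tests and repairs components. At the end of their Section 6 they ask how the explanation should be incorporated in the agent's history. They leave open the case in which several explanations are possible. The difficulty is that a later observation can refute the one that was stored.

**Example 1.** In the circuit of [1], a switch $s_1$ powers a relay, the relay closes a switch $s_2$, and $s_2$ lights a bulb. The bulb can break, and a surge can ruin the relay. At moment 0 both switches are open and everything works. The agent closes $s_1$, and at moment 1 it finds the bulb dark. It waits for a long time and then looks at $s_2$. If $s_2$ is open, there was a surge at moment 0. If it is closed, there was no surge at moment 0, and the bulb broke then.

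So the agent cannot confine its hypotheses to a recent window, as the module $D_2$ of [1] does. Yet only one moment of this scenario is in doubt. The agent can guess what happened then and *revise* the guess later. Alternatively, it can *postpone* the decision and leave a hole in its history.

Revision appears much stronger than postponement. With two revisions per step an agent can gradually rewrite an arbitrarily long part of its past, and it need not know beforehand which part. We prove the following for finite domains, regular restrictions on explanations, and deterministic agents facing a worst-case environment.

- A bounded number of revisions per step suffices if and only if a bounded number of holes suffices. In that case finite memory suffices as well.
- This property is decidable, and a suitable agent can be constructed. The agent may choose its own tests and repairs.
- If the property fails, histories of length $n$ require $n^{\Omega(1)}$ holes, and the number of revisions per step is at least the inverse of a primitive recursive function of $n$.
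- There are domains that require exactly $\Theta(\log^* n)$ revisions per step, and likewise for every later level of the inverse Ackermann hierarchy. Thus revision can be vastly cheaper than postponement, even though the two are bounded on the same domains.
- It is undecidable whether one revision per step suffices.

Sections 2 and 3 set up the model, and Sections 4–6 state the results. Sections 7 and 8 discuss earlier work and remaining questions. Section 9 recalls the semantics of $\mathcal{AL}$, and Section 10 contains the proofs.

## 2 Modeling the domain

A *domain* has finitely many fluents, a finite set $Ag$ of agent actions, and a finite set $Ex$ of exogenous actions. Its transition diagram is given by an action description of $\mathcal{AL}$ [2], and a consistent set $\Gamma_0$ of observations describes moment 0. As in [1], a *history* consists of statements $hpd(e,t)$ and $obs(l,t)$. It is *consistent* if some path of the diagram performs exactly the recorded actions and satisfies the recorded observations.

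A *report* is a pair $(A,O)$, where $A$ is the set of actions known to have occurred in one step and $O$ is the set of literals observed after it. The domain specifies a finite set $\mathcal R$ of possible reports. A *hypothesis* is a subset of $Ex$, and $\mathcal H$ is the set of hypotheses. A word $x=x_1\cdots x_n$ of hypotheses *explains* $w=(A_1,O_1)\cdots(A_n,O_n)$ if
$$\Gamma_0\cup\{hpd(e,t-1):e\in A_t\cup x_t\}\cup\{obs(l,t):l\in O_t\}$$
is consistent, where $t$ ranges over $1,\dots,n$.

We view $(w,x)$ as a word over $\mathcal R\times\mathcal H$. The pairs in which $x$ explains $w$ form a regular language, since the diagram is a finite automaton for them. We call this language the *basic module*. A *module* is any regular subset of it that contains the empty pair. For instance, a module may limit the number of simultaneous faults or forbid faults during repairs. It may also admit only explanations minimal under inclusion, because regular languages are closed under projection and complement.

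Testing and repair are modeled by a nonempty family $\Omega$ of nonempty subsets of $\mathcal R$, called *options*. Before each step the agent selects an option, and the environment selects a report in it. For example, "repair the bulb and look at it" is an option with two reports. The domain is *passive* if $\Omega=\{\mathcal R\}$, so that the diagnostician has no say in what is done.

**Definition 1.** A *tracking problem* is a tuple $P=(\mathcal R,\mathcal H,\Omega,L)$, where $\mathcal R$ and $\mathcal H$ are finite nonempty alphabets, $\Omega$ is a family of options, and $L\subseteq(\mathcal R\times\mathcal H)^*$ is a regular language containing the empty pair.

A domain with a module $E$ gives the tracking problem with
$$L=E\cup\{(w,x):\text{there is no }x'\text{ with }(w,x')\in E\}.$$
Thus the agent must hold an admissible explanation whenever one exists. Regular requirements on its conduct, such as testing every component periodically, can be imposed by intersecting $L$ with them.

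## 3 Basic definitions

An agent with *horizon* $n\le\infty$ selects an option after each word of fewer than $n$ reports. Its *plays* are the finite words of length at most $n$ that respect these selections. No computability is assumed.

**Definition 2.** A *revising agent with budget $k$* assigns to each play $w$ a word $f(w)$ with $(w,f(w))\in L$. For each play $wa$, the words $f(w)$ and $f(wa)$ differ in at most $k$ of the first $|w|$ positions.

Counting changed $hpd$ statements instead of changed moments would alter the budget by a factor of at most $|Ex|$.

A *partial word* may contain *holes* as well as hypotheses. Its *completions* are obtained by filling all holes with hypotheses.

**Definition 3.** A *postponing agent with $K$ holes* assigns to each play $w$ a partial word $p(w)$ with at most $K$ holes, some completion $x$ of which satisfies $(w,x)\in L$. For each play $wa$, the word $p(wa)$ retains every hypothesis of $p(w)$.

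Such an agent is *finite-state* if a finite automaton reading the reports produces its options and its instructions of the form "fill the $i$-th hole with $h$". Each new position starts as a hole and may be filled at once.

Let $\mathrm{rev}(n)$ be the least budget, and $\mathrm{post}(n)$ the least number of holes, attainable with horizon $n$. The value is $\infty$ if there is no agent. Both functions are nondecreasing. A postponing agent becomes a revising agent by storing any admissible completion, so $\mathrm{rev}(n)\le\mathrm{post}(n)$.

## 4 Finding an agent with bounded revision

Fix a finite monoid $M$, a morphism $\mu:(\mathcal R\times\mathcal H)^*\to M$, and a set $M_+\subseteq M$ with $L=\mu^{-1}(M_+)$. Subsets of $M$ are multiplied elementwise, and $m$ is identified with $\{m\}$.

The *value* of a partial word $p$ over reports $w$ is the set of all $\mu(w,x)$ with $x$ a completion of $p$. Values multiply under concatenation. We write $[a]$ for the value of one hole over the report $a$. A subset of $M$ is *safe* if it meets $M_+$. For a family $G$ of subsets of $M$, put $m^{-1}G=\{Y:mY\in G\}$.

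A *task* is a pair $(U,G)$ with $U\subseteq M$ and $G\subseteq 2^M$. Informally, the history so far has value $U$. The agent must extend it safely, and may stop when the extension has a value in $G$.

A *situation* is a triple $(U,G,X)$ consisting of a task and a set $X\subseteq M$ such that $UX$ is safe. Informally, a block of value $X$ has already been written. For a set $Z$ of situations, define the task
$$\mathrm{sub}_Z(U,G,X)=\Bigl(UX,\ \bigl\{Y: XY\in G,\ \text{or }(Um,m^{-1}G,Y)\in Z\text{ for some }m\in X\bigr\}\Bigr).\tag{1}$$
This task asks for a second block. After writing it, the agent can either stop, or fill the first block completely and remain in $Z$.

> **function** $Bounded(P)$
> 1. $W:=\emptyset$.
> 2. $Z:=$ the set of all situations.
> 3. Replace $Z$ by $\{(U,G,X)\in Z: X\in G\text{ or }\mathrm{sub}_Z(U,G,X)\in W\}$ until it no longer changes.
> 4. Add to $W$ every task $(U,G)$ for which some option $\omega$ satisfies $(U,G,[a])\in Z$ for all $a\in\omega$.
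> 5. If $W$ has grown, go to line 2.
> 6. Return *true* if $(\{1\},\emptyset)\in W$, and *false* otherwise.

**Theorem 1.** For every tracking problem $P$ the following are equivalent.

(a) The function $\mathrm{rev}$ is bounded.

(b) There is a revising agent with infinite horizon and finite budget.

(c) For some $K$ there is a finite-state postponing agent with infinite horizon and $K$ holes.

(d) $Bounded(P)$ returns *true*.

When these conditions hold, the agent in (c) can be constructed effectively.

The algorithm takes time doubly exponential in $|M|$, up to a polynomial in the sizes of the alphabets and of $\Omega$. For a basic module, $M$ can consist of pairs of Boolean matrices indexed by the states of the diagram. One matrix records the paths on $(w,x)$, and the other the paths on $w$ under arbitrary hypotheses. The running time is then at most fourfold exponential in the size of the domain's description.

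## 5 Unbounded revision

**Theorem 2.** Suppose that a tracking problem fails the conditions of Theorem 1. Then there are an integer $N\ge1$ and a primitive recursive function $B$ such that, for all $k\ge0$,
$$\mathrm{post}\bigl((k+2)^N\bigr)>k\qquad\text{and}\qquad\mathrm{rev}\bigl(B(k)\bigr)>k.$$

Write $g^{(m)}$ for the $m$-th iterate of $g$, and put
$$A_1(m)=2^m,\qquad A_{d+1}(m)=A_d^{(m)}(1),\qquad\alpha_d(n)=\max\{m:A_d(m)\le n\}.$$
Thus $\alpha_2(n)=\log^*n+O(1)$. Every primitive recursive function is eventually dominated by some $A_d$. By Theorem 2, a domain in which $\mathrm{rev}(n)=O(\alpha(n))$, where $\alpha$ is the inverse of $m\mapsto A_m(m)$, therefore has a bounded budget.

The next theorem shows that no fixed $\alpha_d$ can replace $\alpha$ here. Call a domain *plain* if it is passive, its diagram is deterministic, its initial state is completely known, and it uses the basic module.

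**Theorem 3.** For every $d\ge2$ there is a plain domain with
$$\mathrm{rev}(n)=\Theta(\alpha_d(n))\qquad\text{and}\qquad\mathrm{post}(n)=\Theta\bigl(n^{1/(d+1)}\bigr).$$
In this domain a single agent, running forever, changes at most $2d+\alpha_d(n)$ positions at step $n$.

## 6 Prescribing the budget

Whether budget 0 suffices forever is decidable, since this is a safety game on a deterministic automaton for $L$. By Theorem 1, so is the existence of a sufficient budget. The least sufficient budget, however, cannot be computed.

**Theorem 4.** It is undecidable whether a given plain domain has a revising agent with infinite horizon and budget 1.

## 7 Related work

Kurien and Nayak [3] track likely trajectories of a device and revisit past assumptions when observations rule them out. Roussel, Pucel, Bouziat and Travé-Massuyès [4] characterize, by simulation, the systems that can be tracked with a single state estimate and no backtracking. This corresponds to budget 0 with states as hypotheses.

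The closest decidability results concern lookahead. Löding and Repke [5] decide whether the choices of a nondeterministic automaton can be resolved with some bounded lookahead. Holtmann, Kaiser and Thomas [6], extending work of Hosch and Landweber, show that in regular infinite games any finite lookahead can be replaced by a constant one. Lookahead corresponds to holes confined to the latest positions, which Example 1 shows to be insufficient here. Our holes may lie anywhere, be filled in any order, or stay open forever, and our revising agents may withdraw earlier outputs.

Filiot, Jecker, Madnani and Sunny [7] study sequential functions whose output is within bounded distance of a correct one, and show that approximate uniformization of rational relations is undecidable. Their transducers do not revise their output. Melnyk, Suomela and Villani [8] count the changes needed to mend a partial solution of a locally checkable problem, and find only constant and linear rates on paths. They start from a worst-case partial solution, whereas our agent maintains its own.

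The proofs borrow several known ideas. Blocks are summarized by sets of monoid elements as in [6]. Goals of subtasks play the role of the claims in Walukiewicz's solution of pushdown games [9]. The nested fixed point in $Bounded$ is modeled on pushdown games in which some stack height must recur, studied by Cachat, Duparc and Thomas [10]. The functions $\alpha_d$ are familiar from semigroup range queries [11].

## 8 Conclusions and further work

For finite domains and regular modules, the question of [1] has a uniform answer whenever bounded revision is possible at all. The agent should fix its hypotheses permanently at all but boundedly many moments, and a finite automaton can tell it which moments to leave open. The stored explanation is guaranteed to be admissible. It need not describe what really happened.

Several questions remain:

- What is the exact complexity of the decision problem? We prove only an upper bound.
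- Which other growth rates can $\mathrm{rev}$ have?
- What happens for randomized agents, or for explanations of minimum cardinality, which need not form a regular module?

## 9 The semantics of causal laws

We need only dynamic laws $causes(e,l,P)$ and static laws $caused(l,P)$, where $P$ is a list of fluent literals. Let $Cn(S)$ be the closure of a set $S$ of literals under the static laws. A state is a complete, consistent, closed set of literals.

For a set $A$ of actions and a state $\sigma$, let $\mathit{Eff}(A,\sigma)$ consist of the literals $l$ having a law $causes(e,l,P)$ with $e\in A$ and $P\subseteq\sigma$. Following McCain and Turner [12], a state $\sigma'$ is a successor of $\sigma$ under $A$ if
$$\sigma'=Cn\bigl(\mathit{Eff}(A,\sigma)\cup(\sigma\cap\sigma')\bigr).\tag{2}$$
The executability conditions of $\mathcal{AL}$ remove transitions and are not used in our constructions.

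## 10 Proofs of the theorems

### 10.1 Proofs of Theorems 1 and 2

Steps 1 and 2 show that $Bounded$ separates a constant number of holes from a polynomial number. Step 3 turns a revising agent with a sufficiently long horizon into a postponing agent that beats any prescribed polynomial. Step 4 combines the two facts.

Let $N$ be the number of situations. For a set $W$ of tasks, let $Z_0\supseteq Z_1\supseteq\cdots$ be the sets computed in lines 2 and 3, so that
$$Z_{i+1}=\{(U,G,X)\in Z_i: X\in G\text{ or }\mathrm{sub}_{Z_i}(U,G,X)\in W\}.\tag{3}$$
Then $Z_N=Z_{N+1}$, and we call this set $Z(W)$. Let $W_0=\emptyset\subseteq W_1\subseteq\cdots$ be the successive values of $W$.

#### Step 1

A *procedure* writes a new segment of the history. It selects options, appends a hole for each report, and fills holes of its own segment. It may stop at the end of a step, after at least one step, or it may run forever. It *solves* $(U,G)$ *with $K$ holes* if the following hold.

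- At the end of every step its segment has at most $K$ holes, and its value $X$ makes $UX$ safe.
- If it stops, then $X\in G$.

**Lemma 1.** Every task in $W_h$ is solved with $2^h$ holes by an effectively constructible finite-state procedure.

*Proof.* We use induction on $h$, the case $h=0$ being vacuous. Let $(U,G)\in W_{h+1}\setminus W_h$ and $Z=Z(W_h)$. The procedure selects the option found in line 4, receives a report $a$, and writes a hole.

From then on it repeats a loop with the following invariant. Its segment consists of a hole-free part of value $c$, followed by a block of value $X$ with at most $2^h$ holes, and
$$z=(Uc,c^{-1}G,X)\in Z.$$
Initially $c=1$ and $X=[a]$. The loop is:

1. If $cX\in G$, stop.
2. Otherwise $\mathrm{sub}_Z(z)\in W_h$, because $Z$ is stable under (3). Run the procedure for this task on a new segment. If that procedure stops, let $Y$ be the value of its segment.
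3. If $cXY\in G$, stop. Otherwise (1) gives $m\in X$ with $(Ucm,(cm)^{-1}G,Y)\in Z$. Fill the old block so that its value is $m$, and continue with $c:=cm$ and $X:=Y$.

During the call, safety is guaranteed by the called procedure, whose task has first component $UcX$. After the first step and after each filling, it holds because $z$ is a situation. There are never more than $2^h+2^h$ holes. Every call consumes a report, so the loop cannot repeat indefinitely within one step.

The recursion has bounded depth. For each active call it suffices to remember its situation, the reports at the holes of its block, and the $\mu$-values of the hole-free stretches of that block. This finite information determines the required fillings. ∎

#### Step 2

**Lemma 2.** If $Bounded(P)$ returns *false*, then no postponing agent with $K$ holes has horizon $(K+2)^N$.

*Proof.* Let $W$ be the final set of tasks, and let the sets $Z_i$ be computed from it. A situation $z=(U,G,X)\notin Z_N$ has a *rank*, namely the number $i\in\{0,\dots,N-1\}$ with $z\in Z_i\setminus Z_{i+1}$. Put $\mathrm{next}(z)=\mathrm{sub}_{Z_i}(z)$. By (3),
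$$X\notin G\qquad\text{and}\qquad\mathrm{next}(z)\notin W.\tag{4}$$

Suppose that the agent exists. We describe a strategy for the environment. The environment keeps a *sketch*, which is a partial word from which the agent's current word can be obtained by filling some holes. Within the horizon, the value of the sketch is therefore safe.

The sketch is divided into $r\ge0$ consecutive *frames*. Frame $j$ consists of a hole-free part of value $c_j$ and a block of value $X_j$. Define
$$(U_1,G_1)=(\{1\},\emptyset),\qquad z_j=(U_jc_j,\,c_j^{-1}G_j,\,X_j),\qquad(U_{j+1},G_{j+1})=\mathrm{next}(z_j).$$
The invariant is that every $z_j$ is a situation outside $Z_N$. The rank of frame $j$ is the rank of $z_j$. Note that $U_{j+1}=c_1X_1\cdots c_jX_j$ and that $(U_{r+1},G_{r+1})\notin W$.

Put $V_j=c_jX_j\cdots c_rX_r$. We claim that
$$V_j\notin G_j\qquad(1\le j\le r).\tag{5}$$
For $j=r$ this follows from (4). For $j<r$, the relation $V_j\in G_j$ would give $X_jV_{j+1}\in c_j^{-1}G_j$, and hence $V_{j+1}\in G_{j+1}$ by (1). Downward induction proves (5).

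The environment uses two operations.

*Push.* Let $\omega$ be the option selected by the agent. Line 4 did not add $(U_{r+1},G_{r+1})$ to $W$, so some $a\in\omega$ satisfies $(U_{r+1},G_{r+1},[a])\notin Z_N$. The environment plays $a$ and appends a frame consisting of one hole. The result is a sketch, since the agent retains its hypotheses. Its value is safe, so the new triple is a situation and the invariant holds.

*Fold at $j$.* This operation takes no step. It is allowed when $j<r$ and the agent's word has no hole in the block of frame $j$. The environment copies the agent's hypotheses into that block, which thereby gets some value $m\in X_j$. It then merges frames $j,\dots,r$ into one frame, with hole-free part of value $c_jm$ and block of value $V_{j+1}$. The new triple is
$$z'=\bigl(U_jc_jm,\ m^{-1}(c_j^{-1}G_j),\ V_{j+1}\bigr).$$
It is a situation because the new sketch is safe. Let $i$ be the rank of $z_j$. If $z'\in Z_i$, then (1) gives $V_{j+1}\in G_{j+1}$, contrary to (5). So the invariant holds, and the rank of frame $j$ strictly decreases.

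We now prove, by induction on $i=0,\dots,N$, that within $(K+2)^i$ steps the environment can add frames, leaving all existing frames untouched, so that the last frame has rank less than $N-i$.

For $i=0$ one push suffices. For $i+1$, apply the induction hypothesis $K+1$ times, marking the last frame each time, and then push once. The blocks of the marked frames are disjoint, and the agent has at most $K$ holes. So the environment can fold at some marked frame. That frame becomes the last one and has rank less than $N-i-1$. The number of steps is at most
$$(K+1)(K+2)^i+1\le(K+2)^{i+1}.$$

Starting from the empty sketch and taking $i=N$, we obtain a negative rank within the agent's horizon. This is impossible. ∎

#### Step 3

Fix $\mathcal R$ and $\Omega$. Let $\mathcal N$ be a nondeterministic automaton over $\mathcal R\times\mathcal H$, where $\mathcal H$ is any finite nonempty alphabet. For a set $S$ of states, let $L_S$ be the language accepted from $S$.

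Call $S$ *$(k,t)$-viable* if $L_S$ has a revising agent with budget $k$ and horizon $t$. Viability is preserved by enlarging $S$ and by decreasing $t$. A viable set contains a final state, as the empty play shows.

**Lemma 3.** For each $j\ge1$ there is a primitive recursive function $\Phi_j(q,k)$ with the following property. For every automaton $\mathcal N$ with at most $q$ states and every $k\ge1$, there is an integer $\ell\ge k$ such that, for every $(k,\Phi_j(q,k))$-viable set $S$, the language $L_S$ has a postponing agent with $j\ell^2$ holes and horizon $\ell^j$.

*Proof.* For $j=1$ take $\Phi_1(q,k)=\ell=k$. The postponing agent selects the same options as the revising agent and leaves every position open.

Assume the lemma for $j$. Put
$$C(t)=qkt,\qquad q'(t)=2^q(C(t)+1),\qquad k'(t)=k+2C(t),$$
and define
$$t_0=1,\qquad t_{i+1}=t_i+\Phi_j\bigl(q'(t_i),k'(t_i)\bigr),\qquad\Phi_{j+1}(q,k)=t_{2^q+1}.$$
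The function $\Phi_{j+1}$ is primitive recursive.

The family of $(k,t_i)$-viable sets decreases with $i$ and has at most $2^q$ members. Hence, for some $i\le2^q$, it equals the family of $(k,t_{i+1})$-viable sets. Fix such an $i$ and call these sets *good*. Every $(k,\Phi_{j+1}(q,k))$-viable set is good. Write $C,q',k'$ for the values at $t_i$.

*An auxiliary automaton.* Let $*$ be a new hypothesis letter. The automaton $\mathcal N'$ has the states $(S,c)$, where $S$ is a set of states of $\mathcal N$ and $0\le c\le C$.

- On $(a,h)$ with $h\in\mathcal H$, it replaces $S$ by the set of its $(a,h)$-successors.
- On $(a,*)$, it replaces $S$ by the union of these sets over all $h\in\mathcal H$ and increments $c$. This transition requires $c<C$.
- The state $(S,c)$ is final if $S$ is good.

Thus $\mathcal N'$ has at most $q'$ states.

*Claim: if $S$ is good, then $\{(S,0)\}$ is $(k',t_{i+1}-t_i)$-viable in $\mathcal N'$.*

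Take a revising agent $f$ for $L_S$ with budget $k$ and horizon $t_{i+1}$. Let $w$ be one of its plays with $|w|\le t_{i+1}-t_i$. Let $S_w$ be the set of states reachable from $S$ on pairs $(w,x)$ in which $x$ differs from $f(w)$ in at most $kt_i$ positions.

If $wu$ is a play and $|u|\le t_i$, then the first $|w|$ letters of $f(wu)$ form such an $x$. An accepting run on $(wu,f(wu))$ is therefore in $S_w$ after $|w|$ letters. So continuing the agent from $w$ and discarding the first $|w|$ positions gives a revising agent for $L_{S_w}$ with budget $k$ and horizon $t_i$. Hence $S_w$ is good.

For each state of $S_w$ choose one witnessing word $x$. Obtain $g(w)$ from $f(w)$ by writing $*$ wherever a chosen word differs from $f(w)$. There are at most $qkt_i=C$ stars. On $(w,g(w))$ the automaton $\mathcal N'$ reaches a superset of $S_w$, and so it accepts. Moreover, $g(w)$ and $g(wa)$ differ in at most $k+2C=k'$ old positions. With the options of $f$, this proves the claim.

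*The postponing agent.* Since $t_{i+1}-t_i=\Phi_j(q',k')$, the induction hypothesis applies to $\mathcal N'$. It gives one integer $\ell\ge k'\ge\max(k,C)$ and, for every good $S$, a postponing agent $p_S$ for $\mathcal N'$ started in $(S,0)$, with $j\ell^2$ holes and horizon $\ell^j$.

Let $S$ be good. Our agent for $L_S$ plays $\ell$ rounds of $\ell^j$ steps each, and treats every star as a hole that will never be filled. At the start of a round, let $S'$ be the set of states reachable from $S$ under the completions of the word written so far. The invariant is that $S'$ is good.

During the round the agent follows $p_{S'}$. At every step the word of $p_{S'}$ has a completion over $\mathcal H\cup\{*\}$ accepted by $\mathcal N'$. That completion has at most $C$ stars and leads to a good set, which contains a final state of $\mathcal N$. Hence the entire word has a completion in $L_S$. At the end of the round the agent adopts such a completion for the positions of this round, which restores the invariant.

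Each round contributes at most $C$ stars, and only the current round has other holes. So there are at most $C\ell+j\ell^2\le(j+1)\ell^2$ holes, and the horizon is $\ell^{j+1}$. ∎

#### Step 4

If $Bounded(P)$ returns *true*, Lemma 1 gives a procedure solving $(\{1\},\emptyset)$. It can never stop, so it is the agent required in (c). The implications (c) ⇒ (b) ⇒ (a) are immediate.

Suppose that $Bounded(P)$ returns *false*. Lemma 2 is the first inequality of Theorem 2. For the second, let $L$ be accepted by an automaton with $q$ states. Put $j=3N$, and let $k\ge j+2$.

If $\mathrm{rev}(\Phi_j(q,k))\le k$, then Lemma 3 gives $\ell\ge k$ and a postponing agent with $K=j\ell^2$ holes and horizon $\ell^{3N}$. But
$$K+2\le(j+2)\ell^2\le\ell^3,$$
so this horizon is at least $(K+2)^N$, contrary to Lemma 2. Therefore $B(k)=\Phi_{3N}(q,k+3N+2)$ satisfies $\mathrm{rev}(B(k))>k$ for every $k\ge0$. In particular, (a) fails. This proves Theorems 1 and 2. ∎

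### 10.2 Realizing a regular language as a domain

**Lemma 4.** Every nonempty prefix-closed regular language $E\subseteq(\mathcal R\times\mathcal H)^*$ is, after renaming letters, the basic module of an effectively constructible plain domain.

*Proof.* Put $Ag=\mathcal R$ and $Ex=\mathcal H$, taken to be disjoint, and identify $h$ with the hypothesis $\{h\}$. Take a deterministic automaton for $E$, with transition function $\delta$, whose only nonfinal state is a sink $\bot$. Let all hypotheses that are not singletons lead to $\bot$.

The fluents are $ab$, together with $u_e,v_e$ for $e\in Ex$, $last(a)$ for $a\in Ag$, and $prev(s)$ for the automaton states $s$. Consider an assignment to the fluents other than $ab$. If $prev(s)$ and $last(a)$ are the only true fluents of their kinds, the assignment *represents* the state
$$\delta\bigl(s,(a,\{e:u_e\ne v_e\})\bigr).$$
The all-false assignment represents the initial state of the automaton. The laws are as follows.

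- Each $e\in Ex$ toggles $u_e$: $causes(e,u_e,[\neg u_e])$ and $causes(e,\neg u_e,[u_e])$.
- Each $a\in Ag$ copies every $u_e$ to $v_e$: $causes(a,v_e,[u_e])$ and $causes(a,\neg v_e,[\neg u_e])$.
- Each $a\in Ag$ unconditionally causes $last(a)$, and $\neg last(a')$ for $a'\ne a$.
- If an assignment $\pi$ represents $s$, then under the precondition $\pi$ each $a\in Ag$ causes $prev(s)$, and $\neg prev(s')$ for $s'\ne s$.
- If $\pi$ represents $\bot$, there is a static law $caused(ab,\pi)$.

Initially all fluents are observed to be false. The letter $a$ is renamed to the report $(\{a\},\{\neg ab\})$.

The only head of a static law is $ab$, which occurs in no body. So (2) has at most one solution: the other fluents are determined by direct effects and inertia, and they determine whether $ab$ becomes true. For one agent action together with any hypothesis, the direct effects are consistent and the solution exists.

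After such a step, $u_e\ne v_e$ holds exactly when $e$ has just occurred. By induction, the assignment after $(w,x)$ represents the state of the automaton after $(w,x)$. Thus $ab$ stays false exactly when $(w,x)\in E$. ∎

### 10.3 Proof of Theorem 3

The reports are a letter of *level* 0 and the letters $(i,b)$ of level $i$, where $1\le i\le d+1$ and $b\in\{0,1\}$. The *children* of a position of level $i\ge1$ are the earlier positions of level $i-1$ that come after the previous position of level $i$, if there is one. Each position has at most one parent.

The hypotheses, called *labels*, are $0$, $1$ and $\checkmark$. The language $E$ imposes three conditions.

- No position of level 0 has label $\checkmark$.
- Every position of level $d+1$ has label $\checkmark$.
- If a position with report $(i,b)$ has label $\checkmark$, then each of its children has label $b$ or $\checkmark$.

This language is prefix-closed. It is regular, since an automaton need only remember, for each level, which bits label the positions still awaiting a parent. Every word of reports has an explanation: label each position of level 0 by its parent's bit, or arbitrarily if it has no parent, and all other positions by $\checkmark$. Lemma 4 turns $E$ into a plain domain.

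#### The upper bound on revision

Call a position *pending* if its label is not $\checkmark$. A new position of level at most $d$ receives the label 0. If its report is $(i,b)$ with $1\le i\le d$, the agent also creates a *job* for it. The job has one operation for each currently pending child: "label this child $b$, unless it is now $\checkmark$". Its final operation labels the position itself $\checkmark$.

A new position with report $(d+1,b)$ is labeled $\checkmark$, and its pending children are labeled $b$ at once.

Then, in every step and for each level $i=1,\dots,d$, the agent does the following twice. It performs the next operation of the latest pending position of level $i$, if there is one.

The label $\checkmark$ is never removed, and only the parent of a position changes its bit. So the labeling always satisfies $E$.

*Claim: let $1\le i\le d$ and $0\le s\le t$. If $m$ positions of level $i$ in the interval $(s,t]$ are pending at the end of step $t$, then $t-s+1\ge A_i(m)$.*

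We use induction on $i$. The case $m=0$ is trivial. Let the pending positions be $v_1>\dots>v_m$, and put $y_r=t-v_r+2$. It suffices to show that $y_r\ge A_i(r)$. We have $y_1\ge2=A_i(1)$.

Let $r<m$. Position $v_r$ was pending throughout the $y_r-1$ steps $v_r,\dots,t$. In these steps the agent performed $2(y_r-1)$ operations at level $i$, all for $v_r$ or for later positions. The later jobs of level $i$ contain at most $t-v_r=y_r-2$ operations in total, because these operations concern distinct positions after $v_r$.

So at least $y_r$ operations were performed for $v_r$, and none of them was its final one. Hence $v_r$ had at least $y_r$ pending children at the end of step $v_r-1$. They all lie in $(v_{r+1},v_r-1]$.

For $i=1$ this gives $y_{r+1}=y_r+v_r-v_{r+1}\ge2y_r$. For $i>1$ the induction hypothesis gives $y_{r+1}\ge v_r-v_{r+1}\ge A_{i-1}(y_r)$. The claim follows in both cases.

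At step $n$ the jobs change at most $2d$ labels. By the claim, with $s=0$ and $t=n-1$, a new position of level $d+1$ has at most $\alpha_d(n)$ pending children. The agent therefore changes at most $2d+\alpha_d(n)$ labels.

#### The lower bound on revision

Fix an agent with budget $k\ge1$. Define
$$D_0(x)=1,\qquad g_i(x)=x+D_i(x),\qquad D_{i+1}(x)=g_i^{(2kx+1)}(1).$$
We show the following by induction on $i\le d+1$, for every $x\ge1$ and as long as the horizon is not exceeded. After any play, the environment can append, within $D_i(x)$ steps, letters of levels below $i$ followed by one letter of level $i$. The last position is pending at the end of its own step and of each of the next $x-1$ steps.

For $i=0$ one letter suffices. For $i\ge1$, put $m=2kx+1$, $x_1=1$ and $x_{r+1}=g_{i-1}(x_r)$. Apply the induction hypothesis with the parameters $x_m,\dots,x_1$, in this order. The applications that follow the one with parameter $x_r$ take at most $x_r-1$ steps. So at the end all $m$ new positions of level $i-1$ are pending.

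At least $kx+1$ of them carry the same bit $b$. The environment appends $(i,1-b)$. In $x$ steps the agent cannot change all of these labels, so the new position stays pending. The total number of steps is at most $x_{m+1}=D_i(x)$.

A position of level $d+1$ cannot be pending. Taking $i=d+1$ and $x=1$, we get
$$\mathrm{rev}\bigl(g_d^{(2k+1)}(1)\bigr)>k.\tag{6}$$

It remains to estimate $g_d$. We show that for $i\ge2$ there is a constant $c_i$, independent of $k$, with $g_i(x)\le A_{i-1}^{(c_i)}(x)$ for all $x\ge k$.

Since $g_1(x)\le(2k+3)x$, we have $g_2(x)\le x+(2x+3)^{2x^2+1}$ for $x\ge k$. This settles $i=2$. If the bound holds for $i$, then monotonicity and $k\le A_{i-1}^{(k)}(1)$ give
$$g_i^{(m)}(1)\le A_{i-1}^{(c_im)}(k)\le A_i(c_im+k).\tag{7}$$
Thus $g_{i+1}(x)\le x+A_i\bigl(c_i(2x^2+1)+x\bigr)$ for $x\ge k$. Since $A_i(y)\ge2^y$, this is bounded by a fixed iterate of $A_i$.

By (6) and (7), $\mathrm{rev}\bigl(A_d(c_d(2k+1)+k)\bigr)>k$ for all $k\ge1$. Hence $\mathrm{rev}(n)=\Omega(\alpha_d(n))$.

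#### The bounds on postponement

Against an agent with $K$ holes, the environment can create, within $(K+2)^i$ steps, a position of level $i$ that is $\checkmark$ in no admissible completion, then or later. This is immediate for $i=0$. For $i\ge1$, it creates $K+1$ such positions of level $i-1$. One of them is not a hole and so carries a bit $b$. The environment then appends $(i,1-b)$. Taking $i=d+1$ gives $\mathrm{post}((K+2)^{d+1})>K$.

Conversely, call a position *heavy* if it has level 0 or has more than $K$ heavy children. The agent labels all other positions $\checkmark$. It leaves a new heavy position open if there are fewer than $K$ holes at its level, and labels it 0 otherwise. On the report $(i,b)$ it fills all holes of level $i-1$ with $b$.

The heavy children of a position that is not heavy are all open when it arrives. So this agent is correct as long as no position of level $d+1$ is heavy. Such a position would have at least $(K+1)^{d+1}$ descendants of level 0. Hence $\mathrm{post}((K+1)^{d+1})\le(d+1)K$. ∎

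### 10.4 Proof of Theorem 4

We use queue machines of the following form. A machine has a finite alphabet $\Delta$, a subset $\Delta_0$, a partial function $\delta:\Delta\times\Delta\to\Delta$, and an initial queue of length at least 3. In one step, let $s$ be the last symbol of the queue. If $s\in\Delta_0$, the first symbol is removed. Then $\delta(s',s)$ is appended, where $s'$ is the current first symbol. The machine halts if this value is undefined.

By keeping a finite control in the last symbol, such a machine can rotate a Turing machine configuration through the queue, rewriting it into its successor and adding a blank in each rotation. So halting is undecidable. We may assume that $\delta$ is defined somewhere. Let $\chi(s)$ be 1 for $s\in\Delta_0$ and 0 otherwise.

*Coding computations.* Let $\mathcal H=\{0,1,\square\}\cup(\Delta\times\mathbb Z_3)$, and call the second component of a pair its *stamp*. Let $\kappa_0$ consist of a bit congruent to $|\kappa_0|$ modulo 2, followed by the initial queue with all stamps 0.

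The language $J$ contains the prefixes of $\kappa_0$. It also contains the words $c\,\square^iy$ of length $n>|\kappa_0|$, where $c$ is a bit and $y$ is a word of at least three stamped symbols, subject to
$$c+i\equiv n\pmod 2,\qquad\tau''\equiv i\equiv\tau+\chi(s)\pmod 3,\qquad s''=\delta(s',s).$$
Here $s'$ is the first symbol of $y$, and $(s,\tau)(s'',\tau'')$ are its last two letters. The language $J$ is regular and contains a word of every length.

Let $\kappa=c\,\square^iy\in J$ have length $n\ge|\kappa_0|$. Suppose that $\kappa'=c'\square^{i'}y'\in J$ has length $n+1$ and differs from $\kappa$ in at most one old position. The first bit and the runs of $\square$ already account for $|c-c'|+|i-i'|$ differences, all before position $n$. This number is odd by the parity condition. So it equals 1, and nothing else changes.

In particular, the last letter $(s,\tau)$ of $\kappa$ is retained, and $\tau\equiv i\pmod 3$. Hence $i'\equiv i+\chi(s)\pmod 3$, which together with $|i-i'|\le1$ gives $i'=i+\chi(s)$. So $y'$ codes the successor of the queue coded by $y$.

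Conversely, if that queue has a successor, then one change produces a code for it in $J$. Erase the first queue symbol if $\chi(s)=1$, flip $c$ otherwise, and append the new stamped symbol.

Consequently, the machine runs forever if and only if $J$ contains a *chain*: one word of each length, with consecutive words differing in at most one old position.

*The domain.* Let $\mathcal R=\{a,\#_0,\#_1\}$. Let $E$ consist of all pairs $(a^n,x)$ and of the pairs
$$(a^{n+2}\#_b,\ bb\,\kappa\,h)\qquad\text{with }b\in\{0,1\},\ \kappa\in J,\ |\kappa|=n,\ h\in\mathcal H.$$
This language is regular and prefix-closed, so Lemma 4 applies.

Suppose that an agent with infinite horizon and budget 1 holds $z\kappa$ after $a^{n+2}$, where $|z|=2$. Both continuations $\#_0$ and $\#_1$ have explanations. So for each $b$, the Hamming distance from $z$ to $bb$ plus the distance from $\kappa$ to the words of length $n$ in $J$ is at most 1. The distances from $z$ to $00$ and to $11$ add up to at least 2. Therefore $\kappa\in J$. As $n$ varies, these words form a chain.

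Conversely, given a chain, the agent holds $01\kappa$ after $a^{n+2}$, where $\kappa$ is the chain's word of length $n$. On $\#_b$ it changes one of the first two letters. On words without an explanation it need change nothing.

Thus budget 1 suffices forever exactly when the machine does not halt. ∎

## References

[1] M. Balduccini and M. Gelfond. Diagnostic reasoning with A-Prolog. *Theory and Practice of Logic Programming* 3, 2003. arXiv:cs/0312040.

[2] C. Baral and M. Gelfond. Reasoning agents in dynamic domains. In *Logic-Based Artificial Intelligence*, Kluwer, 2000.

[3] J. Kurien and P. P. Nayak. Back to the future for consistency-based trajectory tracking. *AAAI*, 2000.

[4] S. Roussel, X. Pucel, V. Bouziat and L. Travé-Massuyès. Model-based synthesis of incremental and correct estimators for discrete event systems. *IJCAI*, 2020.

[5] C. Löding and S. Repke. Decidability results on the existence of lookahead delegators for NFA. *FSTTCS*, 2013.

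[6] M. Holtmann, Ł. Kaiser and W. Thomas. Degrees of lookahead in regular infinite games. *Logical Methods in Computer Science* 8(3:24), 2012.

[7] E. Filiot, I. Jecker, K. Madnani and S. Sunny. Approximate problems for finite transducers. arXiv:2504.17299, 2025.

[8] D. Melnyk, J. Suomela and N. Villani. Mending partial solutions with few changes. arXiv:2209.05363, 2022.

[9] I. Walukiewicz. Pushdown processes: games and model-checking. *Information and Computation* 164, 2001.

[10] T. Cachat, J. Duparc and W. Thomas. Solving pushdown games with a $\Sigma_3$ winning condition. *CSL*, 2002.

[11] N. Alon and B. Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.

[12] N. McCain and H. Turner. A causal theory of ramifications and qualifications. *IJCAI*, 1995.
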